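\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\norm}[2]{\left|#1\right|_{#2}}
\newcommand{\bbR}{\mathbb R}
\newcommand{\clA}{\mathcal A}
\newcommand{\clH}{\mathcal H}
\newcommand{\clI}{\mathcal I}
\newcommand{\clJ}{\mathcal J}
\newcommand{\clL}{\mathcal L}
\newcommand{\clZ}{\mathcal Z}
\newcommand{\fkC}{\mathfrak C}
\newcommand{\fkI}{\mathfrak I}
\newcommand{\rme}{\mathrm e}
\newcommand{\rmd}{\mathrm d}

\begin{document}
\title[A short stability proof for output-based receding horizon control]
{A short stability proof for output-based receding horizon control of linear parabolic-like equations}
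\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of a theorem of Azmi and Rodrigues: receding horizon control, fed by a Luenberger observer and with concatenation times chosen online, stabilizes nonautonomous linear parabolic-like equations exponentially. The hypotheses are stabilizability and detectability, uniform in the initial time, and a long enough prediction horizon. The proof consists of one finite-horizon estimate and one telescoping sum. It gives all the decay rates stated in the theorem, and a scalar example shows that this range of rates cannot be enlarged in general.
\end{abstract}

\maketitle

\section{Introduction}
This note concerns the linear parabolic-like control system
\begin{equation}\label{plant}
\dot y+Ay+A_{\rm rc}(t)y=Bu,\qquad y(0)=y_0,\qquad w=\clZ y,
\end{equation}
with state $y(t)$ in a Hilbert space $H$, input $u(t)\in\bbR^M$, and output $w(t)\in\bbR^S$. The free dynamics may be unstable, and only $w$ is measured.

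Azmi and Rodrigues \cite{AR24} stabilize \eqref{plant} by an output-based receding horizon control (ORHC). An observer estimates the state, with an error decaying at a rate $\mu_1>0$. From the current estimate, an optimal control problem is solved over a horizon $T$. The optimal input is applied for at least $\tau$ units of time, up to the moment at which the predicted state is smallest. Under stabilizability and detectability assumptions, and for large $T$, the predicted state has by then shrunk by a factor $\theta<1$. Their main result \cite[Thm.~3.11]{AR24} states that the input is square integrable and that the closed loop decays at every rate below
\begin{equation}\label{rate}
\min\{\mu_1,\;T^{-1}\log(\theta^{-1})\},
\end{equation}
and at the rate \eqref{rate} itself if the two entries differ.

\subsection{Main contributions}
We reprove this theorem, including the existence of $\theta$, using only the basic theory of linear parabolic equations. The whole argument is Lemma~\ref{L:horizon} and the proof of Theorem~\ref{T:main}. Exponential stability is understood uniformly in the initial time, which is how it is used in \cite{AR24}; see Section~\ref{sS:hyp}. There are two simplifications.

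First, we estimate the optimal state in $L^1$ in time. A bound of order $\sqrt T$ suffices, and it follows from Fubini's theorem and the Cauchy--Schwarz inequality. The resulting inequality contains everything that we need about the optimal control problem. No infinite-horizon problem, convolution inequality, or Lyapunov functional is used.

Second, we weight the state by $\theta^{-t/T}$, so that decay is measured in elapsed time and not in numbers of steps. The one-step inequality then telescopes. This replaces the iteration and the three cases in \cite{AR24} by a single estimate, which contains both assertions on the rate. It also avoids a loss: the argument written in \cite{AR24} ends with $\mu_1\tau/T$ in place of $\mu_1$ in \eqref{rate}; see Section~\ref{sS:compare}.

\subsection{Some related literature}
The algorithm and the theorem are due to \cite{AR24}. We also keep the outline of that paper, which is to obtain $\theta$ by averaging and then to compare the plant with the predicted trajectory. In \cite{AR26} the same authors return to the scheme with a different analysis, based on an augmented Lyapunov functional. That paper also treats semilinear equations under state feedback and proves suboptimality estimates, neither of which is considered here.

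Earlier couplings of receding horizon control with state estimators, in finite dimensions and with terminal costs, are found in \cite{IK06,MRFA09}. For stability without terminal costs under state feedback, see \cite{GMTT05} for detectable discrete-time systems and \cite{AK19} for nonautonomous parabolic equations.

The individual tools below are standard. Bounding the optimal cost by that of a stabilizing control is usual in this field; see, for example, \cite{AK19}. Adding and subtracting an output injection is classical in linear-quadratic theory \cite{Zab08}, and it is the reason why detectability implies output-to-state stability; see \cite{CMW26}. The weight is the integrating factor of the discrete Gronwall inequality, and converting a contraction per step into a rate per unit time is familiar from impulsive systems \cite{DM13}.

\subsection{Contents}
Section~\ref{S:orhc} recalls the algorithm. Section~\ref{S:stab} contains the assumptions and the complete proof. The example in Section~\ref{S:example} shows that the rates are sharp. Section~\ref{S:concl} compares our hypotheses and our argument with the earlier ones.

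\section{Output based receding horizon control}\label{S:orhc}
Let $V\subseteq H=H'\subseteq V'$ be real separable Hilbert spaces with dense continuous inclusions, and let $H_Q$ be a further Hilbert space. We write $\clA(t)\coloneqq-A-A_{\rm rc}(t)$. The control, output, and state-penalization operators are
\[
B\in\clL(\bbR^M,H),\qquad \clZ\in\clL(V,\bbR^S),\qquad Q\in\clL(V,H_Q).
\]
Solutions on a bounded interval $\clI$ are taken in the space
\[
W(\clI)\coloneqq\{v\in L^2(\clI,V)\mid\dot v\in L^2(\clI,V')\}\hookrightarrow C(\overline\clI,H).
\]
The equations in this section are well posed under the assumptions of Section~\ref{sS:assum}.

\subsection{The finite-horizon problem}
Given $s\ge0$, $x\in H$, and $T>0$, we minimize
\begin{equation}\label{ocp}
\clJ(v,u)\coloneqq\frac12\int_s^{s+T}\Bigl(\norm{Qv(t)}{H_Q}^2+\norm{u(t)}{\bbR^M}^2\Bigr)\rmd t
\quad\text{subject to}\quad\dot v=\clA v+Bu,\quad v(s)=x.
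\end{equation}
As a function of $u\in L^2((s,s+T),\bbR^M)$, the cost is continuous, coercive, and strictly convex. Hence there is exactly one optimal pair, denoted by $(y_T^*,u_T^*)(\cdot\,;s,x)$.

\subsection{Observer design}
For an output injection operator $\fkI\in L^\infty(\bbR_+,\clL(\bbR^S,H))$ and a guess $\widehat y_0\in H$, the state estimate is the solution of
\begin{equation}\label{observer}
\dot{\widehat y}=\clA\widehat y+Bu+\fkI(\clZ\widehat y-w),\qquad\widehat y(0)=\widehat y_0.
\end{equation}
Whatever the input, the error $z\coloneqq\widehat y-y$ solves
\begin{equation}\label{error}
\dot z=(\clA+\fkI\clZ)z,\qquad z(0)=z_0\coloneqq\widehat y_0-y_0.
\end{equation}

\subsection{The algorithm}
The following is \cite[Alg.~1]{AR24}, run for all positive times.
\begin{algo}\label{alg}
Fix $T\ge\tau>0$ and put $t_0=0$. For $n=0,1,2,\dots$:
\begin{enumerate}
\item compute the prediction $(p_n,u_n)\coloneqq(y_T^*,u_T^*)(\cdot\,;t_n,\widehat y(t_n))$;
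\item let $t_{n+1}$ be the last point of $[t_n+\tau,t_n+T]$ at which $\norm{p_n}{H}$ attains its minimum over that interval;
\item run \eqref{plant} and \eqref{observer} on $[t_n,t_{n+1}]$ with the input $u=u_n$.
\end{enumerate}
\end{algo}
By construction,
\begin{equation}\label{steps}
\tau\le t_{n+1}-t_n\le T.
\end{equation}
We say that $(\tau,T,\theta)$, with $T\ge\tau>0$ and $\theta\in(0,1)$, has the \emph{squeezing property} if
\begin{equation}\label{squeeze}
\min_{t\in[s+\tau,s+T]}\norm{y_T^*(t;s,x)}{H}\le\theta\norm{x}{H}\qquad\text{for all }s\ge0,\ x\in H.
\end{equation}

\section{Stabilizing property of the ORHC input}\label{S:stab}

\subsection{Stabilizability and detectability}
\begin{definition}\label{D:stable}
Let $P\in L^\infty(\bbR_+,\clL(V,H))$. We call $\clA+P$ \emph{exponentially stable} if there are $\varrho\ge1$ and $\mu>0$ such that, for every $s\ge0$, all solutions of $\dot v=(\clA+P)v$ starting at time $s$ satisfy
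\[
\norm{v(t)}{H}\le\varrho\rme^{-\mu(t-s)}\norm{v(s)}{H},\qquad t\ge s.
\]
The pair $(\clA,B)$ is \emph{stabilizable} if $\clA+BK$ is exponentially stable for some $K\in L^\infty(\bbR_+,\clL(V,\bbR^M))$. For a Hilbert space $\clH$ and $\fkC\in\clL(V,\clH)$, the pair $(\clA,\fkC)$ is \emph{detectable} if $\clA+L\fkC$ is exponentially stable for some $L\in L^\infty(\bbR_+,\clL(\clH,H))$.
\end{definition}

\subsection{Assumptions}\label{sS:assum}
We take over \cite[Assumptions 3.4--3.7]{AR24}, except for the compactness of the inclusion $V\subseteq H$, which is not needed.

\begin{assumption}\label{A:A}
The operator $A\in\clL(V,V')$ is symmetric, and $\langle A\cdot,\cdot\rangle_{V',V}$ is a complete scalar product on $V$. We use the norm given by $\norm{v}{V}^2=\langle Av,v\rangle_{V',V}$.
\end{assumption}
\begin{assumption}\label{A:rc}
The operator $A_{\rm rc}$ lies in $L^\infty(\bbR_+,\clL(H,V')+\clL(V,H))$, with norm $C_{\rm rc}$.
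\end{assumption}
\begin{assumption}\label{A:sens}
Detectability holds for $(\clA,\clZ)$.
\end{assumption}
\begin{assumption}\label{A:act}
Stabilizability holds for $(\clA,B)$, and detectability holds for $(\clA,Q)$.
\end{assumption}

By Assumption~\ref{A:sens} we can fix $\fkI$ so that, for some $C_{\rm o}\ge1$ and $\mu_1>0$, the solutions of \eqref{error} satisfy
\begin{equation}\label{zdecay}
\norm{z(t)}{H}\le C_{\rm o}\rme^{-\mu_1t}\norm{z_0}{H},\qquad t\ge0.
\end{equation}

\subsection{Auxiliary results}
We first recall the linear theory. Let $P\in L^\infty(\bbR_+,\clL(V,H))$, and let $c_P$ be the sum of its norm and $C_{\rm rc}$. Assumptions~\ref{A:A} and~\ref{A:rc} give, for $v\in V$,
\[
2\langle(\clA+P)v,v\rangle_{V',V}\le-2\norm{v}{V}^2+2c_P\norm{v}{H}\norm{v}{V}\le-\norm{v}{V}^2+c_P^2\norm{v}{H}^2.
\]
Under such an inequality, Lions' theorem \cite[Ch.~XVIII]{DL92} states the following. For $\clI=(s,s+T)$, $x\in H$, and $f\in L^2(\clI,H)$, the problem
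\begin{equation}\label{linear}
\dot v=(\clA+P)v+f,\qquad v(s)=x,
\end{equation}
has a unique solution $v\in W(\clI)$, this solution depends continuously on $(x,f)$, and $\frac{\rmd}{\rmd t}\norm{v}{H}^2=2\langle\dot v,v\rangle_{V',V}$. In particular,
\begin{equation}\label{energy}
\tfrac{\rmd}{\rmd t}\norm{v}{H}^2+\norm{v}{V}^2\le c_P^2\norm{v}{H}^2\qquad\text{if }f=0.
\end{equation}
If $\clA+P$ is exponentially stable with constants $(\varrho,\mu)$, then Duhamel's formula gives
\begin{equation}\label{duhamel}
\norm{v(t)}{H}\le\varrho\rme^{-\mu(t-s)}\norm{x}{H}+\varrho\int_s^t\rme^{-\mu(t-r)}\norm{f(r)}{H}\rmd r.
\end{equation}

\begin{lemma}\label{L:horizon}
Under Assumptions~\ref{A:A}, \ref{A:rc}, and~\ref{A:act}, there is $\Lambda>0$, independent of $(s,x,T)$, such that the optimal pair $(y^*,u^*)$ of \eqref{ocp} satisfies, with $\clI=(s,s+T)$,
\begin{equation}\label{horizon}
\norm{u^*}{L^2(\clI,\bbR^M)}+\norm{y^*}{C(\overline\clI,H)}+\norm{y^*}{L^1(\clI,H)}\le\Lambda(1+\sqrt T)\norm{x}{H}.
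\end{equation}
Given $\tau>0$ and $\theta\in(0,1)$, the squeezing property \eqref{squeeze} holds whenever $\Lambda(1+\sqrt T)\le\theta(T-\tau)$, and thus for all large $T$.
\end{lemma}

\begin{proof}
Here $C$ denotes constants independent of $(s,x,T)$. Choose $K$ and $L$ so that $\clA+BK$ and $\clA+LQ$ are exponentially stable, and let $v$ solve $\dot v=(\clA+BK)v$, $v(s)=x$. The pair $(v,Kv)$ is admissible in \eqref{ocp}. By optimality, \eqref{energy}, and the decay of $v$,
\[
\clJ(y^*,u^*)\le\clJ(v,Kv)\le C\norm{v}{L^2(\clI,V)}^2\le C\bigl(\norm{x}{H}^2+\norm{v}{L^2(\clI,H)}^2\bigr)\le C\norm{x}{H}^2.
\]
So $u^*$ and $Qy^*$ have $L^2$ norms at most $C\norm{x}{H}$. Now $y^*$ solves \eqref{linear} with $P=LQ$ and $f=Bu^*-LQy^*$, and
\[
\norm{f}{L^1(\clI,H)}\le\sqrt T\norm{f}{L^2(\clI,H)}\le C\sqrt T\norm{x}{H}.
\]
The right-hand side of \eqref{duhamel} is at most $\varrho(\norm{x}{H}+\norm{f}{L^1(\clI,H)})$. By Fubini's theorem, its integral over $\clI$ is at most $\mu^{-1}$ times the same quantity. This proves \eqref{horizon}. The last assertion follows because the minimum in \eqref{squeeze} is at most $(T-\tau)^{-1}\norm{y^*}{L^1(\clI,H)}$.
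\end{proof}

\subsection{Main result}
The conclusions of \cite[Thm.~3.11]{AR24} are \eqref{input} and \eqref{decay} below.

\begin{theorem}\label{T:main}
Let Assumptions~\ref{A:A}--\ref{A:act} hold, and let $\mu_1$ be as in \eqref{zdecay}. Let $(\tau,T,\theta)$ be any triple with the squeezing property \eqref{squeeze}, for instance one given by Lemma~\ref{L:horizon}. Put
\[
\alpha\coloneqq T^{-1}\log(\theta^{-1}),\qquad m\coloneqq\min\{\mu_1,\alpha\},\qquad
\kappa(t)\coloneqq1+\int_0^t\rme^{-|\alpha-\mu_1|r}\,\rmd r.
\]
There is $D>0$ such that, for all $y_0,\widehat y_0\in H$ and $t\ge0$, the state, error, and input produced by Algorithm~\ref{alg} satisfy
\begin{align}
\norm{(y(t),z(t))}{H\times H}&\le D\kappa(t)\rme^{-mt}\norm{(y_0,z_0)}{H\times H},\label{state}\\
\norm{u}{L^2(\bbR_+,\bbR^M)}&\le D\norm{(y_0,z_0)}{H\times H}.\label{input}
\end{align}
In particular, for every $\mu_2<m$, and also for $\mu_2=m$ if $\mu_1\ne\alpha$, there is $D_1\ge1$, independent of $(y_0,\widehat y_0,t)$, such that
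\begin{equation}\label{decay}
\norm{(y(t),z(t))}{H\times H}\le D_1\rme^{-\mu_2t}\norm{(y_0,z_0)}{H\times H}.
\end{equation}
\end{theorem}

\begin{proof}
Let $N\coloneqq\norm{(y_0,z_0)}{H\times H}$. Now $C$ denotes constants independent of $(n,t,y_0,\widehat y_0)$.

On $[t_n,t_{n+1}]$, the prediction and the plant have the same input. Thus $p_n-y$ solves $\dot v=\clA v$ with $v(t_n)=z(t_n)$. By \eqref{energy}, Gronwall's inequality, and \eqref{zdecay},
\begin{equation}\label{mismatch}
\norm{y(t)-p_n(t)}{H}\le\rme^{C_{\rm rc}^2T/2}\norm{z(t_n)}{H}\le CN\rme^{-\mu_1t_n},\qquad t\in[t_n,t_{n+1}].
\end{equation}
The choice of $t_{n+1}$ and \eqref{squeeze} give $\norm{p_n(t_{n+1})}{H}\le\theta\norm{y(t_n)+z(t_n)}{H}$. Hence
\begin{equation}\label{onestep}
\norm{y(t_{n+1})}{H}\le\theta\norm{y(t_n)}{H}+CN\rme^{-\mu_1t_n}.
\end{equation}
We multiply this by $\rme^{\alpha t_{n+1}}\le\theta^{-1}\rme^{\alpha t_n}$ and obtain
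\[
\rme^{\alpha t_{n+1}}\norm{y(t_{n+1})}{H}-\rme^{\alpha t_n}\norm{y(t_n)}{H}
\le CN\rme^{(\alpha-\mu_1)t_n}\le CN\int_{t_n}^{t_{n+1}}\rme^{(\alpha-\mu_1)r}\,\rmd r,
\]
where, by \eqref{steps}, the last step costs at most a factor $\tau^{-1}\rme^{\mu_1T}$. Summing over the steps up to $t_n$,
\[
\norm{y(t_n)}{H}\le N\rme^{-\alpha t_n}+CN\int_0^{t_n}\rme^{-\alpha(t_n-r)-\mu_1r}\,\rmd r.
\]
The integral is symmetric in $(\alpha,\mu_1)$ and equals $(\kappa(t_n)-1)\rme^{-mt_n}$. With \eqref{zdecay}, we conclude that $\norm{\widehat y(t_n)}{H}\le CN\kappa(t_n)\rme^{-mt_n}$. Therefore, by \eqref{mismatch} and by \eqref{horizon} applied to $(p_n,u_n)$,
\begin{equation}\label{interval}
\max_{t\in[t_n,t_{n+1}]}\norm{y(t)}{H}+\norm{u}{L^2((t_n,t_{n+1}),\bbR^M)}\le CN\kappa(t_n)\rme^{-mt_n},\qquad n\ge0.
\end{equation}

For $t\in[t_n,t_{n+1}]$ we have $\kappa(t_n)\rme^{-mt_n}\le\rme^{mT}\kappa(t)\rme^{-mt}$, so \eqref{interval} and \eqref{zdecay} give \eqref{state}. The numbers $\kappa(t_n)\rme^{-mt_n}\le(1+nT)\rme^{-mn\tau}$ are square summable, which gives \eqref{input}. Finally, \eqref{decay} follows from \eqref{state}, because $\kappa(t)\le1+t$ and because $\kappa$ is bounded if $\mu_1\ne\alpha$.
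\end{proof}

\section{Example of application}\label{S:example}
Concrete parabolic equations with localized actuators and sensors are treated in \cite[Sect.~4]{AR24}. Here we compute a scalar case, which shows that the rates in Theorem~\ref{T:main} are sharp.

Take $V=H=H_Q=\bbR$, $A=1$, $A_{\rm rc}=-1$, $B=Q=\clZ=1$, and $\fkI=-\mu_1$. All the assumptions hold, the plant is $\dot y=u$, and $z(t)=\rme^{-\mu_1t}z_0$. The optimal state solves $\ddot v=v$, $v(s)=x$, $\dot v(s+T)=0$, so
\[
y_T^*(t;s,x)=x\,\frac{\cosh(s+T-t)}{\cosh T}.
\]
Thus $t_n=nT$ for every $\tau\in(0,T]$, and \eqref{squeeze} holds with $\theta=1/\cosh T$. Since $p_n-y$ is constant on $[t_n,t_{n+1}]$,
\[
y(t_{n+1})=\theta y(t_n)-(1-\theta)z(t_n).
\]
For $z_0=0$ we find $y(t_n)=\rme^{-\alpha t_n}y_0$. Together with the formula for $z$, this rules out \eqref{decay} for $\mu_2>m$. If $\mu_1=\alpha$ and $y_0=0$, then $z(t_n)=\theta^nz_0$ and
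\[
y(t_n)=-n(1-\theta)\theta^{n-1}z_0=-\frac{1-\theta}{\theta T}\,t_n\rme^{-mt_n}z_0.
\]
In this case the factor $\kappa(t)=1+t$ in \eqref{state} has the right order, and \eqref{decay} fails for $\mu_2=m$.

\section{Conclusions}\label{S:concl}
Under Assumptions~\ref{A:A}--\ref{A:act} and for a long enough horizon, the stability of the ORHC loop follows from the estimate \eqref{horizon} and a telescoping sum. The comments below relate this to \cite{AR24,AR26}. None of them is used in Section~\ref{S:stab}.

\subsection{On the hypotheses}\label{sS:hyp}
Our formulation differs from that of \cite{AR24} in two places.

\emph{The factor $\theta$.} In \cite[Eq.~(3.5)]{AR24}, the minimum of $\norm{y^*}{H}$ over all of $[s,s+T]$ is required to be at most $\theta\norm{x}{H}$, and the last minimizer $r$ to come later than $\tau$. The latter is to be read as $r-s>\tau$, in accordance with the algorithm and the proofs there. This condition implies \eqref{squeeze}, so Theorem~\ref{T:main} covers every such $\theta$.

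The triples in Lemma~\ref{L:horizon} also satisfy this stronger condition. Let $\ell\coloneqq\Lambda(1+\sqrt T)\le\theta(T-\tau)$. By \eqref{horizon}, $\norm{y^*(r)}{H}\le\ell T^{-1}\norm{x}{H}\le\theta\norm{x}{H}$. If $r=s+T$, then $r-s>\tau$. Otherwise, the restriction of $(y^*,u^*)$ to $(r,s+T)$ is optimal for the initial state $y^*(r)$, and \eqref{horizon} gives
\[
(s+T-r)\norm{y^*(r)}{H}<\norm{y^*}{L^1((r,s+T),H)}\le\ell\norm{y^*(r)}{H}.
\]
Hence $r-s>T-\ell>\tau$.

\emph{Uniformity in the initial time.} The estimate in Definition~\ref{D:stable} is written in \cite[Def.~3.1]{AR24} for $s=0$ only, but it is used for all $s\ge0$ in \cite[Lemmas 3.8--3.10]{AR24}. Without uniformity, $\theta$ need not exist. Indeed, take $B=Q=\clZ=0$ and the scalar equation $\dot y=-a(t)y$, with $a=0$ on the intervals $[k^3,k^3+k]$, $k=1,2,\dots$, and $a=1$ elsewhere. Solutions starting at time $0$ decay exponentially, yet they are constant on arbitrarily long intervals.

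If instead \eqref{zdecay} and \eqref{squeeze} are regarded as hypotheses, then Theorem~\ref{T:main} holds without Assumptions~\ref{A:sens} and~\ref{A:act}, and so under either reading of the definition. Its proof uses \eqref{horizon} only to bound $u_n$ and $\max\norm{p_n}{H}$, with a constant that may depend on $T$. Such a bound results from the proof of Lemma~\ref{L:horizon} with $K=0$ and $L=0$, once the decay factors are replaced by the Gronwall factor $\rme^{C_{\rm rc}^2T/2}$.

\subsection{On the earlier proofs}\label{sS:compare}
In \cite[Lemmas 3.9 and 3.10]{AR24}, the optimal pair is estimated through the infinite-horizon minimizer and Young's convolution inequality. For fixed $\tau$ this yields $\theta$ of order $T^{-1/2}$, and Lemma~\ref{L:horizon} yields the same order.

Inequality \eqref{onestep} corresponds to \cite[Eq.~(3.10)]{AR24}. There it is iterated, the observer terms are bounded using $t_n\ge n\tau$, and the resulting sum is treated in three cases. Steps are then converted back into time using $t_n\le nT$, and the first interval is handled separately. The exponent reached in \cite[Eqs.~(3.13) and (3.15)]{AR24} is at most $\min\{\mu_1\tau/T,\alpha\}$. This is smaller than the stated rate $m$ when $\tau<T$ and $\mu_1\tau/T<\alpha$. Theorem~\ref{T:main} shows that the stated rates are nevertheless correct.

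The analysis in \cite[Sect.~2]{AR26} starts from a bound on the value function $V_T$ and an $L^2$ detectability estimate. It then builds the functional $V_T+h(T)|\cdot|^2$, with a weight $h(T)$ tuned to the horizon, and derives its dissipation inequalities under state feedback. For the output-based scheme, as described in \cite[Sect.~1]{AR26}, an augmented functional also accounts for the observer error. That approach is designed to give suboptimality estimates as well. For the linear stability theorem, the weighted norm $\rme^{\alpha t}\norm{y(t)}{H}$ is enough.

\end{document}
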